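# On the Complexity of Learning Guarded Existential Rules with Guarded Background Knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the consistency problem of inductive logic programming when the background knowledge and the hypothesis consist of guarded existential rules, examples are ground clauses, and provability is logical entailment. Rules contain neither constants nor equality. Background rules may be disjunctive, and the hypothesis is one rule with a conjunctive head of any size. We prove that the problem is decidable and co-3NEXPTIME-complete, and that it is 3EXPTIME-complete for Horn background knowledge. Both complexities drop by one exponential when the arity is bounded by a constant of at least 8. With disjunctive background knowledge and unbounded arity, the smallest solution can nevertheless have non-elementary size. Finally, we show that the problem becomes undecidable if the hypothesis is an unguarded Horn clause, or a guarded Horn program that defines a given target predicate using invented predicates.

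## 1 Introduction

Inductive logic programming (ILP) looks for a hypothesis that, together with given background knowledge, proves all positive examples and no negative one. Deciding whether such a hypothesis exists is the *ILP consistency problem*. Draghici, Gottlob and Lanzinger [7] showed that guardedness helps with this problem. For guarded clauses under $\theta$-subsumption it is NP-complete, and it is tractable when the positive examples are straight, i.e., repeat no signed relation symbol. Their results assume empty background knowledge. They leave open how to integrate background knowledge, and whether it should be guarded too.

We address this question for a language that motivates their work, guarded Datalog$^\pm$ [4]. Background rules have to interact with the hypothesis, so we take entailment as the provability relation. The problem then reads as follows. Given a guarded ontology, some conclusions that should follow and some that should not, is there a guarded rule that can be added to achieve this?

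**Example 1.** Let the background knowledge be
$$
\begin{aligned}
\mathsf{Advises}(y,x)\wedge\mathsf{Physicist}(x)&\to\mathsf{Lab}(x),\\
\mathsf{Advises}(y,x)\wedge\mathsf{Historian}(x)&\to\mathsf{Archive}(x),\\
\mathsf{Advises}(x,x)&\to\bot .
\end{aligned}
$$
The positive examples are $\mathsf{PhD}(a)\wedge\mathsf{Physicist}(a)\to\mathsf{Lab}(a)$ and $\mathsf{PhD}(b)\wedge\mathsf{Historian}(b)\to\mathsf{Archive}(b)$. The negative example is $\mathsf{PhD}(c)\to\mathsf{Lab}(c)$. One solution is
$$\mathsf{PhD}(x)\to\exists y\,\mathsf{Advises}(y,x).$$
A guarded rule with a conjunctive head needs the quantifier. Its body must match both positive examples and is therefore $\mathsf{PhD}(x)$. A quantifier-free head would have to contain $\mathsf{Lab}(x)$ or $\mathsf{Advises}(x,x)$, and either choice proves the negative example.

A guard limits the number of variables in the body, but it places no limit on the head. The hypothesis space is thus infinite. A head may be cyclic, and it may trigger the hypothesis again. Since each hypothesis can be checked, consistency is semi-decidable. The difficulty is to recognise when no solution exists.

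**Related Work.** Gottlob, Leone and Scarcello [10] proved that consistency for function-free Horn clauses of bounded length is $\Sigma_2^p$-complete under $\theta$-subsumption. Hosemann, Jung, Lutz and Rudolph [13] fit guarded existential rules to finite structures, which must satisfy or violate the rule. That problem has no background theory and is coNEXPTIME-complete. Like them, we obtain heads from products. Funk, Grosser and Lutz [8] and Grosser and Lutz [12] fit description logic ontologies to entailment examples, again without a given background theory.

Closest to our problem is Koopmann's abduction of facts with fresh individuals [14]. It resembles the case in which the hypothesis has a nullary body and so needs to be applied only once. For the description logic $\mathcal{ALCI}$ it is coNEXPTIME-complete, with solutions of exponential size built from types.

Several of our tools have clear precedents. Barsukov, Pinsker and Rydval [3] use structural Ramsey theory to reduce containment for guarded monotone strict NP to the existence of a map between finitely many colours. Lemma 10 adapts that idea. Types and their elimination are standard for guarded logic [11]. Forcing a large grid through a product is due to Willard [19] and to ten Cate and Dalmau [5]. Our size bound uses Cole–Vishkin colouring [6] on the graphs behind Linial's lower bound [15]. The first part of our undecidability theorem is close in spirit to the undecidability of $\mathcal{ELI}$ concept learning [9], and it encodes grammars in the manner of Shmueli [18]. To our knowledge, the decidability of the problem studied here was not known, even for Horn background knowledge.

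**Our Contributions.** Throughout, rules are free of constants and equality.

1. We prove that consistency for one guarded existential Horn rule is decidable in the presence of guarded background knowledge. It is complete for the following classes.

   | Background knowledge | Unbounded arity | Arity at most a constant $\ge 8$ |
   |---|---|---|
   | guarded Horn rules | 3EXPTIME | 2EXPTIME |
   | guarded disjunctive rules | co-3NEXPTIME | co-2NEXPTIME |

   The upper bounds extend to whole programs over prescribed predicates. The lower bounds need only four straight examples.

2. We show that, with disjunctive background knowledge of unbounded arity, no elementary function bounds the size of the smallest solution. This contrasts with the linear bound of [7], and it means that an optimal algorithm cannot write a solution down.

3. We show that two natural extensions of the hypothesis language are undecidable, already for guarded Horn background knowledge of arity 2. The first is a single unguarded Horn clause. The second is a guarded Horn program that defines a given target predicate with invented predicates.

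**Structure.** Section 2 fixes the setting. Section 3 proves the lower bounds and Section 4 the matching upper bounds. Section 5 treats undecidability, and Section 6 concludes. Three supporting lemmas are proved in the appendix.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. Signatures are relational and may contain nullary symbols. Constants occur only in examples. We treat a conjunction of atoms as a set, and a structure as a domain with a set of atoms over it.

A *guarded rule* is the universal closure of a formula
$$\beta(\bar x)\;\to\;\bigvee_{i=1}^{d}\exists\bar z_i\,K_i(\bar x,\bar z_i).$$
Here the *body* $\beta$ and the *heads* $K_i$ are conjunctions of atoms, and some atom of $\beta$ contains all of $\bar x$. As in Datalog$^\pm$, the guard lies in the body. The empty disjunction is $\bot$. A rule is *Horn* if $d\le1$, and *full* if it has no existential variables.

An *instance* $(B,E^+,E^-)$ consists of a finite set $B$ of guarded rules and two finite sets of ground clauses. Let $\sigma$ be its signature. A hypothesis $H$ is *consistent* with the instance if $B\cup H\models e$ for every $e\in E^+$ and for no $e\in E^-$. Any set of guarded rules holds when all relations are empty, so we need no separate satisfiability requirement.

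**Guarded consistency** asks whether some single guarded Horn rule over $\sigma$ is consistent with a given instance. We call such a rule a *solution*.

We prove the upper bounds for a more general problem. In **biased guarded consistency** the input also contains sets $\Sigma_b,\Sigma_h\subseteq\sigma$ and bounds $m,d\in\mathbb N\cup\{\infty\}$, with numbers in binary. A solution is then a consistent finite set of at most $m$ guarded rules, each with at most $d$ disjuncts, a body over $\Sigma_b$ and heads over $\Sigma_h$. Guarded consistency is the case $\Sigma_b=\Sigma_h=\sigma$ and $m=d=1$, where a tautological rule stands for the empty set.

The classes $k$EXPTIME and $k$NEXPTIME are deterministic and nondeterministic $k$-fold exponential time. Let $\mathrm{tow}(1)=2$ and $\mathrm{tow}(k+1)=2^{\mathrm{tow}(k)}$.

## 3 Hardness of Guarded Consistency

Both results of this section come from one construction. The positive examples require that the head of a solution admit no colouring of a certain kind. The negative examples limit the shape that the head can have.

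### 3.1 Isolating the Head

Let $\Sigma$ and $\Sigma_\Pi$ be disjoint signatures. Let $\Pi$ be a set of full guarded rules over their union in which symbols of $\Sigma$ occur only in bodies. A $\Sigma$-structure is *$\Pi$-colourable* if it has an expansion that satisfies $\Pi$. If $A$ maps homomorphically to a $\Pi$-colourable structure, then $A$ is $\Pi$-colourable, because we can pull back the relations in $\Sigma_\Pi$.

Fix $r\ge0$ and give every symbol of $\Sigma\cup\Sigma_\Pi$ a *prefix* of $r$ further arguments, written $R(\bar x;\bar y)$. The *fibre* $M[\bar c]$ of a structure $M$ has the same domain as $M$, and it contains $R(\bar y)$ whenever $M$ contains $R(\bar c;\bar y)$.

We add $r$-ary symbols $\mathsf G,\mathsf{Pos}_1,\mathsf{Pos}_2,\mathsf{Neg}$, unary symbols $\mathsf{Sort}_1,\dots,\mathsf{Sort}_r$ and a nullary symbol $\mathsf{Test}$. Let $\Lambda$ be a set of guarded Horn rules over $\mathsf G$, the prefixed symbols of $\Sigma$, and some *private* symbols. The private symbols are $\mathsf{Neg}$ and any number of new symbols. Every body in $\Lambda$ must contain a private symbol.

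The background knowledge of the instance $I(\Pi,\Lambda)$ consists of $\Lambda$ and the following guarded rules.

- **(B1)** For $j=1,2$, every rule of $\Pi$, with all atoms prefixed by $\bar x$ and with $\mathsf{Pos}_j(\bar x)$ added to the body.
- **(B2)** The rules $\mathsf{Neg}(\bar x)\to\mathsf{Sort}_i(x_i)$ for $i\in[r]$, and $R(\bar x;\bar y)\wedge\mathsf{Sort}_i(x_j)\to\bot$ for $R\in\Sigma\cup\{\mathsf G\}$ and distinct $i,j\in[r]$.
- **(B3)** The rule $\mathsf{Test}\wedge R(\bar y)\to\bot$ for every symbol $R\notin\Sigma\cup\{\mathsf G,\mathsf{Test}\}$.

Let $\bar c$ consist of $r$ distinct constants. The positive examples are $\neg\mathsf G(\bar c)\vee\neg\mathsf{Pos}_j(\bar c)$ for $j=1,2$. The negative examples are
$$e_{\mathsf{Neg}}=\neg\mathsf G(\bar c)\vee\neg\mathsf{Neg}(\bar c),\qquad e_{\mathsf{Test}}=\neg\mathsf G(\bar c)\vee\neg\mathsf{Test}.$$
For a finite $\Sigma$-structure $A$ with elements $\bar z$, let $H_A$ be the rule $\mathsf G(\bar x)\to\exists\bar z\bigwedge_{R(\bar y)\in A}R(\bar x;\bar y)$.

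**Lemma 2.**

1. *If $A$ is not $\Pi$-colourable, and $\Lambda$, (B2) and $H_A$ together do not entail $e_{\mathsf{Neg}}$, then $H_A$ is a solution of $I(\Pi,\Lambda)$.*
2. *Every solution has the form $\mathsf G(\bar x)\to\exists\bar z\,K$, where $K$ is over $\Sigma\cup\{\mathsf G\}$ and $K[\bar x]$ is not $\Pi$-colourable.*

*Proof.* (1) Suppose that a model of $B$ and $H_A$ falsifies a positive example. Its fibre at $\bar c$ satisfies $\Pi$ by (B1), and $A$ maps into this fibre. This contradicts the choice of $A$.

The assumed countermodel for $e_{\mathsf{Neg}}$ satisfies all of $B$ once we make $\mathsf{Pos}_1,\mathsf{Pos}_2$ and $\mathsf{Test}$ empty. A countermodel for $e_{\mathsf{Test}}$ consists of $\mathsf G(\bar c)$, $\mathsf{Test}$ and a copy of $A$ with prefix $\bar c$.

(2) Let $H$ be a solution. Each structure $\{\mathsf G(\bar c),\mathsf{Pos}_j(\bar c)\}$ satisfies $B$ and falsifies a positive example. The body of $H$ therefore matches both structures, so all its atoms map to $\mathsf G(\bar c)$. Since it is guarded, the body is $\mathsf G(\bar x)$ with distinct variables.

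As $e_{\mathsf{Test}}$ is not entailed, $H$ has a head $K$, and by (B3) this head uses only $\Sigma\cup\{\mathsf G,\mathsf{Test}\}$. As $e_{\mathsf{Neg}}$ is not entailed, $K$ does not contain $\mathsf{Test}$. By (B2) and the same example, every prefix in $K$ is *well sorted*: it has $x_i$ in position $j$ only if $i=j$.

Suppose that $K[\bar x]$ has an expansion satisfying $\Pi$. Define $M$ on the elements $\bar x$, $\bar z$ and a new element $*$, interpreting $\bar c$ as $\bar x$. Its atoms are

- $\mathsf G(\bar x)$ and $\mathsf{Pos}_1(\bar x)$,
- the atoms of the expansion, with prefix $\bar x$, and
- all atoms over $\Sigma\cup\{\mathsf G\}$ whose prefix is well sorted and different from $\bar x$.

Then $M$ satisfies (B1), and no other body in $B$ has a match. At $\mathsf G(\bar x)$, the identity maps $K$ into $M$. At any other atom $\mathsf G(\bar y)$, map $\bar x$ to $\bar y$ and all of $\bar z$ to $*$. Every prefix in $K$ goes to a tuple whose $j$-th entry is $y_j$ or $*$. Such a tuple is well sorted and differs from $\bar x$, so this also maps $K$ into $M$. Thus $M$ satisfies $B$ and $H$ but falsifies a positive example, a contradiction. ∎

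### 3.2 Non-Elementary Solutions

The NP upper bound of [7] rests on the existence of small solutions. In our setting this fails even when the background knowledge consists of function-free guarded clauses.

**Theorem 3.** *For every $k\ge1$ there is an instance of guarded consistency, of size polynomial in $k$ and with full disjunctive background rules of arity at most $k+1$, that has a solution but none with at most $\mathrm{tow}(k)$ variables.*

*Proof.* Let $r=0$ and $\Sigma=\{R\}$, with $R$ of arity $k+1$. Put $\bar y=(y_0,\dots,y_k)$, $\bar y'=(y_0,\dots,y_{k-1})$ and $\bar y''=(y_1,\dots,y_k)$. Let $\Pi$ consist of
$$R(\bar y)\to\bigvee_{i=1}^8C_i(\bar y'),\qquad R(\bar y)\to\bigvee_{i=1}^8C_i(\bar y''),\qquad R(\bar y)\wedge C_i(\bar y')\wedge C_i(\bar y'')\to\bot\quad(i\in[8]).$$
Let $\Lambda$ consist of the $k$ rules obtained from $\mathsf{Neg}\wedge R(\bar y)\to\bot$ by identifying two consecutive variables.

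Let $A$ consist of all increasing $(k+1)$-tuples over $[n]$. For large $n$, Ramsey's theorem shows that every 8-colouring of the $k$-subsets of $[n]$ is constant on the $k$-subsets of some $(k+1)$-set. Then $A$ is not $\Pi$-colourable. Adding $\mathsf G$ and $\mathsf{Neg}$ to $A$ gives the countermodel required by Lemma 2(1), so $H_A$ is a solution.

Call a tuple *proper* if consecutive entries differ. By $e_{\mathsf{Neg}}$, every $R$-atom in the head of a solution has a proper argument tuple. Call a colouring of the proper $j$-tuples over a set *good* if, for every proper $(y_0,\dots,y_j)$, the tuples $(y_0,\dots,y_{j-1})$ and $(y_1,\dots,y_j)$ receive different colours.

A good colouring of the $j$-tuples by $b$-bit strings yields a good colouring of the $(j+1)$-tuples with $2b$ colours [6]. To colour $(y_0,\dots,y_j)$, choose a position $i$ at which the colours of $(y_0,\dots,y_{j-1})$ and $(y_1,\dots,y_j)$ differ. The new colour is $i$ together with the $i$-th bit of the former colour. If $(y_0,\dots,y_j)$ and $(y_1,\dots,y_{j+1})$ choose the same $i$, then their bits differ.

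Let $s_1=8$ and $s_{j+1}=2^{s_j/2}$, so that $s_j\ge4\,\mathrm{tow}(j)$ by induction. On a set of at most $s_k$ elements, give all elements different colours and apply the step $k-1$ times. The result is a good colouring of the $k$-tuples with 8 colours. A solution with at most $s_k$ variables would therefore have a $\Pi$-colourable head, contrary to Lemma 2(2). ∎

### 3.3 Reduction from Time-Bounded Turing Machines

Now let $\Sigma=\{\mathsf O,\mathsf{Next}_0,\mathsf{Next}_1\}$. The torus $\mathbb T_L$ has domain $\mathbb Z_L^2$. The unary symbol $\mathsf O$ holds only at $(0,0)$, and the binary relations $\mathsf{Next}_0$ and $\mathsf{Next}_1$ add $(1,0)$ and $(0,1)$, respectively. The *reachable part* of a $\Sigma$-structure is induced by the elements reachable from an $\mathsf O$-element along directed edges. The following routine encoding is given in Appendix A.

**Lemma 4.** *From a nondeterministic one-tape Turing machine and a nonempty input $w$, one can compute in polynomial time a set $\Pi$ as in Section 3.1, Horn if the machine is deterministic, with the following properties.*

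1. *A structure is $\Pi$-colourable if and only if its reachable part is.*
2. *If all runs on $w$ have at most $T$ steps and $L\ge|w|+T+3$, then $\mathbb T_L$ is $\Pi$-colourable if and only if the machine accepts $w$.*

It remains to force the head to map into a very large torus. We make the hypothesis fire at doubly exponentially many places, each of which measures the same head with a different modulus.

**Theorem 5.** *Guarded consistency is co-3NEXPTIME-hard, and 3EXPTIME-hard for Horn background knowledge. For arity at most 8 it is co-2NEXPTIME-hard and 2EXPTIME-hard, respectively.*

*Proof.* Fix a machine all of whose runs halt within a triply exponential time bound $T$, and an input $w$. Take $\Pi$ from Lemma 4. Put $N=2^{2^n}$ and $L=\mathrm{lcm}(1,\dots,N)$. Since $L\ge2^N$ for $N\ge7$ [16], some $n$ polynomial in $|w|$ gives $L\ge|w|+T+3$. We construct $\Lambda$ such that $I(\Pi,\Lambda)$ has a solution exactly when $\mathbb T_L$ is not $\Pi$-colourable, that is, when the machine does not accept $w$.

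*Arithmetic.* Let $r=3$. Every atom of $\Lambda$ begins with two variables $u_0,u_1$, which serve as binary digits and which we omit from the notation. Thus we write $\mathsf G(x)$, $\mathsf O(x;z)$ and so on.

Below, $p$ and $q$ are triples of variables, $\bar b$ is an $n$-tuple of variables, and $i\in\{0,1\}$. Put $\bar0=(u_0,\dots,u_0)$ and $\bar1=(u_1,\dots,u_1)$. A rule mentioning $\bar b^+$ stands for the $n$ rules with $\bar b=(\bar y,u_0,u_1,\dots,u_1)$ and $\bar b^+=(\bar y,u_1,u_0,\dots,u_0)$, where $0\le|\bar y|<n$.
$$
\begin{gathered}
\mathsf{Bit}_0(p,\bar b)\wedge\mathsf{Bit}_1(p,\bar b)\to\bot,\\
\mathsf{Clear}(p,\bar b)\to\mathsf{Bit}_0(p,\bar b),\qquad \mathsf{Clear}(p,\bar b)\to\mathsf{Clear}(p,\bar b^+),\\
\mathsf{Copy}(p,q,\bar b)\wedge\mathsf{Bit}_i(p,\bar b)\to\mathsf{Bit}_i(q,\bar b),\qquad \mathsf{Copy}(p,q,\bar b)\to\mathsf{Copy}(p,q,\bar b^+),\\
\mathsf{Dec}(p,q,\bar b)\wedge\mathsf{Bit}_i(p,\bar b)\to\mathsf{Bit}_{1-i}(q,\bar b),\\
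\mathsf{Dec}(p,q,\bar b)\wedge\mathsf{Bit}_0(p,\bar b)\to\mathsf{Dec}(p,q,\bar b^+),\\
\mathsf{Dec}(p,q,\bar b)\wedge\mathsf{Bit}_1(p,\bar b)\to\mathsf{Copy}(p,q,\bar b^+),\\
\mathsf{Bit}_1(p,\bar b)\to\mathsf{NonZero}(p),\qquad \mathsf{Bit}_0(p,\bar0)\to\mathsf{Zero}(p,\bar0),\\
\mathsf{Zero}(p,\bar b)\wedge\mathsf{Bit}_0(p,\bar b^+)\to\mathsf{Zero}(p,\bar b^+).
\end{gathered}
$$
In a model of these rules, instantiate $u_0,u_1$ by the constants $c_1,c_2$. The $n$-tuples over these constants name the $2^n$ binary positions of a number below $N$, with $\bar0$ the least significant. A triple $p$ *holds* $\mu$ if $\mathsf{Bit}_i(p,\bar b)$ is true whenever $\mu$ has digit $i$ at position $\bar b$.

By the first rule, a triple holds at most one number. The atom $\mathsf{Clear}(p,\bar0)$ forces $p$ to hold 0. If $p$ holds $\mu$, then $\mathsf{Copy}(p,q,\bar0)$ forces $q$ to hold $\mu$, and $\mathsf{Dec}(p,q,\bar0)$ forces $q$ to hold $(\mu-1)\bmod N$. Moreover, $\mathsf{Zero}(p,\bar1)$ is forced if $\mu=0$, and $\mathsf{NonZero}(p)$ is forced otherwise.

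*Counters.* Write $\langle x\rangle=(x,x,x)$ and $\langle x,z,j\rangle=(x,z,u_j)$. The remaining rules of $\Lambda$, for $j\in\{0,1\}$, are
$$
\begin{aligned}
\mathsf{Neg}(x)&\to\mathsf{Act}(x)\wedge\mathsf{Clear}(\langle x\rangle,\bar0),\\
\mathsf{Act}(x)&\to\exists x'\,\big(\mathsf G(x)\wedge\mathsf{Act}(x')\wedge\mathsf{Dec}(\langle x\rangle,\langle x'\rangle,\bar0)\big),\\
\mathsf O(x;z)\wedge\mathsf{Act}(x)&\to\mathsf{Copy}(\langle x\rangle,\langle x,z,j\rangle,\bar0),\\
\mathsf{Next}_j(x;z,z')\wedge\mathsf{Act}(x)&\to\mathsf{Copy}(\langle x,z,1-j\rangle,\langle x,z',1-j\rangle,\bar0),\\
\mathsf{Next}_j(x;z,z')\wedge\mathsf{NonZero}(\langle x,z,j\rangle)&\to\mathsf{Dec}(\langle x,z,j\rangle,\langle x,z',j\rangle,\bar0),\\
\mathsf{Next}_j(x;z,z')\wedge\mathsf{Zero}(\langle x,z,j\rangle,\bar1)&\to\mathsf{Copy}(\langle x\rangle,\langle x,z',j\rangle,\bar0).
\end{aligned}
$$
All rules of $\Lambda$ are guarded and Horn, and each body contains a private symbol.

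*From an uncolourable torus to a solution.* By Lemma 2(1) it suffices to give a model of $\Lambda$, (B2) and $H_{\mathbb T_L}$ that falsifies $e_{\mathsf{Neg}}$.

Take distinct elements $c_1,c_2$ and $v_0=c_3,v_1,v_2,\dots$, with the atoms $\mathsf{Neg}(v_0)$ and $\mathsf{Sort}_i(c_i)$ for $i\in[3]$. For every $k$, add $\mathsf{Act}(v_k)$, $\mathsf G(v_k)$ and a fresh copy of $\mathbb T_L$ with prefix $(c_1,c_2,v_k)$. Let $\langle v_k\rangle$ hold $\mu_k=(-k)\bmod N$. For a point $z=(\alpha_0,\alpha_1)$ of the $k$-th copy, let $\langle v_k,z,j\rangle$ hold
$$\mu_k-(\alpha_j\bmod(\mu_k+1)).$$
This is well defined because $\mu_k+1$ divides $L$.

Add the atoms over $\mathsf{Clear},\mathsf{Copy},\mathsf{Dec},\mathsf{Zero}$ and $\mathsf{NonZero}$ that the rules require. Every operation that is started writes the number its target already holds. No further $\mathsf{Bit}$-atom is needed, so we obtain the desired model.

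*From a solution to an uncolourable torus.* Let $\mathsf G(\bar x)\to\exists\bar z\,K$ be a solution, and let $M$ be a model of it and of $B$ that falsifies $e_{\mathsf{Neg}}$. For each $\mu<N$ there is an element $v$ with $\mathsf{Act}(v)$ and $\mathsf G(v)$ such that $\langle v\rangle$ holds $\mu$. The solution then provides a homomorphism $f\colon K\to M$ sending $\bar x$ to $(c_1,c_2,v)$.

Consider a directed path in $K[\bar x]$ from an $\mathsf O$-element to $z$ that has $\alpha_j$ edges of kind $\mathsf{Next}_j$. By induction on its length, $\langle v,f(z),j\rangle$ holds $\mu-(\alpha_j\bmod(\mu+1))$. Hence $\alpha_j\bmod(\mu+1)$ depends only on $z$, and not on the path. As this is true for every $\mu<N$, the same holds for $\alpha_j\bmod L$.

Therefore $z\mapsto(\alpha_0,\alpha_1)$ is a homomorphism from the reachable part of $K[\bar x]$ to $\mathbb T_L$. By Lemmas 2(2) and 4(1), that reachable part is not $\Pi$-colourable. So $\mathbb T_L$ is not $\Pi$-colourable either.

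This proves co-3NEXPTIME-hardness. For a deterministic machine all of $B$ is Horn, which gives 3EXPTIME-hardness.

*Bounded arity.* Use $N=2^n$, and replace the argument $\bar b$ by an index in $\{0,\dots,n-1\}$ that forms part of the relation name. All arities are then at most 8. Now $L\ge2^{2^n}$, and the same proof applies to doubly exponential time bounds. ∎

## 4 Decidability for Guarded Background Knowledge

By Theorem 3, an elementary algorithm cannot search through heads. We search through *patterns* instead. A pattern records which small pieces occur in a head and how they restrict to one another, but it does not say which variables they share. We show that every pattern behaves like some actual head, and that patterns of triply exponential size suffice.

Fix an instance of biased guarded consistency, and let $a$ be the maximum of 1 and the arities in $\sigma$.

### 4.1 Types and Patterns

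A *type* is a $\sigma$-structure with domain $[n]$, where $0\le n\le2a$. The type of a tuple $(c_1,\dots,c_n)$ in a structure $M$ contains $R(i_1,\dots,i_k)$ exactly when $M$ contains $R(c_{i_1},\dots,c_{i_k})$. The tuple may have repetitions. A *subtype* of $\tau$ is the type of a repetition-free tuple in $\tau$. A set of types is *closed* if it contains all subtypes of its members.

Let $A$ be a set of atoms over special terms $z_1,\dots,z_k$ and possibly other terms, and let $I\subseteq[k]$. The restriction $A|_I$ deletes every atom containing some $z_i$ with $i\notin I$. It then renames the $z_i$ with $i\in I$, in order, to $z_1,\dots,z_{|I|}$.

**Definition 6 (Patterns).** A *pattern* $P$ over variables $\bar x$ consists of finite sets $P^0,\dots,P^a$ of *cells*, with $|P^0|=1$. Every $p\in P^k$ has a set $\mathrm{at}(p)$ of atoms over $\bar x,z_1,\dots,z_k$, and a restriction $p|_I\in P^{|I|}$ for each $I\subseteq[k]$. We require
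$$p|_{[k]}=p,\qquad(p|_I)|_J=p|_{I(J)},\qquad\mathrm{at}(p|_I)=\mathrm{at}(p)|_I,$$
where $I(J)$ consists of the $j$-th smallest elements of $I$ for $j\in J$. A *pattern rule* $(\beta;P_1,\dots,P_j)$ consists of a guarded body $\beta(\bar x)$ and patterns over $\bar x$.

Every head $K(\bar x,\bar z)$ gives rise to patterns. Order $\bar z$ linearly. A *carrier* of $K$ is a nonempty family $\Delta$ of subsets of $\bar z$, each of size at most $a$, that is closed under subsets and contains the set of existential variables of every atom of $K$.

The pattern $[K,\Delta]$ has the members of $\Delta$ as cells, and restriction selects subsets. The set $\mathrm{at}(F)$ consists of the atoms of $K$ whose existential variables lie in $F$, with $F$ renamed in order to $z_1,\dots,z_{|F|}$. A pattern rule *represents* a guarded rule if it arises from it in this way, for any choice of carriers. We represent $B$ using the smallest carriers.

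Let $\Omega$ be a closed set of types. A *trigger* of a body $\beta(\bar x)$ in $\Omega$ is a pair $t=(\tau,h)$, where $\tau\in\Omega$ and $h$ maps $\bar x$ onto the domain $[n]$ of $\tau$ with $h(\beta)\subseteq\tau$. Guardedness gives $n\le a$.

For $k\le a$, let $\Omega_t^k$ be the set of types in $\Omega$ that have domain $[n+k]$ and induce $\tau$ on $[n]$. In these types we write $z_1,\dots,z_k$ for $n+1,\dots,n+k$, and we let $h$ fix every $z_i$. Since $\Omega$ is closed, restriction to $I$ maps $\Omega_t^k$ into $\Omega_t^{|I|}$.

**Definition 7 (Labellings).** Let $t=(\tau,h)$. A *$t$-labelling* of $P$ in $\Omega$ assigns a type $g(p)\in\Omega_t^k$ to each $p\in P^k$, such that
$$h(\mathrm{at}(p))\subseteq g(p)\qquad\text{and}\qquad g(p|_I)=g(p)|_I\quad\text{for all }I\subseteq[k].$$
The set $\Omega$ *supports* $(\beta;P_1,\dots,P_j)$ if, for every trigger $t$ of $\beta$ in $\Omega$, some $P_i$ has a $t$-labelling in $\Omega$.

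The *blocks* of a ground clause $e$ are the empty set and all sets of constants that occur together in one literal. We say that $\Omega$ *refutes* $e$ if some structure on the constants of $e$ makes $e$ false and gives every block a type in $\Omega$. As $\Omega$ is closed, the order in which a block is listed does not matter.

Refutation is preserved when $\Omega$ grows, and support is preserved under unions of closed sets. The next lemma is the usual type-based description of guarded entailment. Appendix B proves it in the form that we need.

**Lemma 8.** *Let $\mathcal T$ be a finite set of guarded rules over $\sigma$, each represented by a pattern rule, and let $e$ be a ground clause. Then $\mathcal T\not\models e$ if and only if some closed set supports all these pattern rules and refutes $e$.*

### 4.2 Canonical Rules

Not every pattern has the form $[K,\Delta]$. For example, a pattern may have a single triangle whose three edges are all the same cell. To imitate such a pattern by a head, we must force many different pieces of the head to receive the same label. Structural Ramsey theory does this.

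**Proposition 9** ([1, 17]). *For every finite linearly ordered relational structure $D$ and every $q\ge1$, there is a finite linearly ordered structure $C$ of the same signature with the following property. For every $q$-colouring of the subsets of $C$, there is an induced copy of $D$ in $C$ in which subsets that induce isomorphic ordered structures have the same colour.*

The theorem is usually stated for the copies of one substructure of $D$. The form above follows by applying it successively to each isomorphism type of substructure.

**Lemma 10.** *For every pattern $P$ there are a head $K$, using only relation symbols that occur in $P$, and a carrier $\Delta$ with the following property. For every closed $\Omega$ and every trigger $t$, the pattern $[K,\Delta]$ has a $t$-labelling in $\Omega$ if and only if $P$ does.*

*Proof.* Introduce a $k$-ary symbol $U_p$ for each $p\in P^k$ with $k\ge1$. Let $A_p$ be the ordered structure on $[k]$ in which, for each nonempty $I\subseteq[k]$, the increasing enumeration of $I$ lies in $U_{p|_I}$. It has no other atoms. The substructure of $A_p$ induced by a nonempty $I$ is isomorphic to $A_{p|_I}$, and $A_p$ determines $p$.

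Let $D$ be an ordered disjoint union of all $A_p$. Take $C$ from Proposition 9, with $q$ one more than the number of types.

The elements of $C$ will be the existential variables. Let $\Delta$ contain every set $F$ that induces a copy of some $A_p$, and put $\lambda(F)=p$. Add $\emptyset$ to $\Delta$, and let $\lambda(\emptyset)$ be the cell in $P^0$. Then $\Delta$ is closed under subsets and $\lambda$ commutes with restriction.

Let $K$ be the union, over all $F\in\Delta$, of the sets $\mathrm{at}(\lambda(F))$ with $z_1,\dots,z_{|F|}$ replaced in order by the elements of $F$. Suppose that an atom contributed by $F'$ has all its existential variables in $F$. By the last equation of Definition 6, it is also contributed by $F\cap F'$, and hence by $F$. So $\mathrm{at}(F)=\mathrm{at}(\lambda(F))$ in $[K,\Delta]$.

If $g$ is a $t$-labelling of $P$, it follows that $g\circ\lambda$ is a $t$-labelling of $[K,\Delta]$.

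Conversely, let $g$ be a $t$-labelling of $[K,\Delta]$. Colour each $F\in\Delta$ by $g(F)$, and all other subsets of $C$ by one extra colour. Let $D'$ be the copy of $D$ given by Proposition 9. For every cell $p$ of $P$ there is an $F\in\Delta$ with $F\subseteq D'$ and $\lambda(F)=p$. All such $F$ have the same colour, which we call $g'(p)$. Subsets of $F$ also lie in $D'$, so $g'$ inherits both conditions of Definition 7 from $g$. ∎

The head $K$ depends on neither $\Omega$ nor $t$. One head therefore serves for all applications of the hypothesis, including recursive ones. We next identify the patterns that need to be considered.

**Definition 11 (Canonical Rules).** Let $S$ be a nonempty set of triggers $t=(\tau_t,h_t)$ of a body $\beta$ in a closed set $\Omega$. The pattern $P_S$ has cells
$$P_S^k=\prod_{t\in S}\Omega_t^k,$$
with restriction taken coordinatewise. For a cell $p=(p_t)_{t\in S}$, the set $\mathrm{at}(p)$ consists of all $\Sigma_h$-atoms $\alpha$ over $\bar x,z_1,\dots,z_k$ such that $h_t(\alpha)\in p_t$ for every $t\in S$.

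A *canonical rule* for $\Omega$ is a pattern rule $(\beta;P_{S_1},\dots,P_{S_j})$ in which $\beta$ is over $\Sigma_b$, $0\le j\le d$, and $S_1,\dots,S_j$ partition the triggers of $\beta$ in $\Omega$. Bodies are taken up to renaming of variables.

A *candidate* is a pair $(\Omega,\mathcal H)$ such that $\Omega$ is closed, supports $B$ and refutes every negative example, and $\mathcal H$ is a set of at most $m$ canonical rules for $\Omega$. The candidate is *defeated* if some closed set $\Omega'$ supports $B$ and $\mathcal H$ and refutes a positive example.

**Theorem 12.** *An instance of biased guarded consistency has a solution if and only if it has an undefeated candidate.*

*Proof.* Let $(\Omega,\mathcal H)$ be undefeated. For $t\in S$, the projection $p\mapsto p_t$ is a $t$-labelling of $P_S$. Hence $\Omega$ supports $\mathcal H$.

Replace every pattern in $\mathcal H$ by the head from Lemma 10. This gives a set $H$ of guarded rules that respects the bias. With the carriers from that lemma, $H$ is supported by exactly the same closed sets as $\mathcal H$. By Lemma 8, the set $\Omega$ shows that $B\cup H$ entails no negative example. Since the candidate is undefeated, the same lemma shows that $B\cup H$ entails every positive example.

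Conversely, let $H$ be a solution, represented by pattern rules. For each negative example, Lemma 8 gives a closed set that supports $B\cup H$ and refutes the example. The union $\Omega$ of these sets is closed, supports $B\cup H$ and refutes all negative examples.

Consider a rule $\rho=(\beta;Q_1,\dots,Q_j)$ of $H$. For every trigger $t$ of $\beta$ in $\Omega$, choose an index $i(t)$ and a $t$-labelling $g_t$ of $Q_{i(t)}$. Let $S_i=\{t: i(t)=i\}$, and let $\rho^*$ be the canonical rule given by the nonempty sets $S_i$. For each such set, define
$$\lambda_i\colon Q_i\to P_{S_i},\qquad\lambda_i(p)=(g_t(p))_{t\in S_i}.$$
This map commutes with restriction. It also satisfies $\mathrm{at}(p)\subseteq\mathrm{at}(\lambda_i(p))$, because the heads of $H$ are over $\Sigma_h$.

Consequently, if $g$ is a $t'$-labelling of $P_{S_i}$ in any closed set $\Omega'$, then $g\circ\lambda_i$ is a $t'$-labelling of $Q_i$ in $\Omega'$. Every closed set that supports $\rho^*$ therefore supports $\rho$.

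Let $\mathcal H=\{\rho^*:\rho\in H\}$. A set defeating $(\Omega,\mathcal H)$ would support $B\cup H$ and refute a positive example. By Lemma 8 this is impossible. ∎

### 4.3 An Optimal Algorithm

Theorem 12 gives the following procedure. Adding canonical rules to an undefeated candidate leaves it undefeated, which justifies the treatment of $m=\infty$.

> **Algorithm 1.** Biased guarded consistency.
>
> 1. Enumerate the closed sets $\Omega$ that support $B$ and refute every negative example.
> 2. For each $\Omega$, enumerate the sets $\mathcal H$ of at most $m$ canonical rules for $\Omega$. If $m=\infty$, use only the set of all canonical rules for $\Omega$.
> 3. Accept if one of the pairs $(\Omega,\mathcal H)$ is undefeated. Otherwise reject.

For Horn rules, step 3 can be carried out without guessing. The proof of the following lemma, in Appendix B, combines type elimination with arc consistency.

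**Lemma 13.** *Let $\mathcal T$ be a finite set of pattern rules with at most one pattern each. The largest closed set supporting $\mathcal T$ can be computed in time polynomial in the size of $\mathcal T$ and the number of types. This set is closed under intersections of types with the same domain.*

**Theorem 14.** *Guarded consistency is co-3NEXPTIME-complete, and 3EXPTIME-complete for Horn background knowledge. For every fixed arity bound of at least 8, it is co-2NEXPTIME-complete and 2EXPTIME-complete, respectively. The upper bounds also hold for biased guarded consistency, provided that $d\le1$ in the two Horn cases.*

*Proof.* Theorem 5 gives hardness. Let $\ell\ge2$ be the input length and put $\nu=2^{(2\ell)^{a+1}}$. This is doubly exponential in $\ell$, and singly exponential for fixed $a$. Call a quantity *moderate* if it is at most $2^{\mathrm{poly}(\nu)}$.

Each of the following is at most $\nu$: the number of types, the number of guarded bodies, the number of structures on the constants of an example, the number of cells in a pattern of $B$, and $m$ if it is finite. There are thus at most $2^\nu$ sets $\Omega$, and each can be tested in step 1 by exhaustive search in moderate time.

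A body has at most $\nu^2$ triggers, so a pattern $P_S$ has at most $(a+1)\nu^{\nu^2}$ cells. The number of partitions of the triggers is moderate. Hence so are the number of canonical rules and the number of sets $\mathcal H$ in step 2. All candidates used by the algorithm can be listed in moderate time.

A defeat is certified by a set $\Omega'$, a structure refuting a positive example, and one labelling for every rule and trigger. Such a certificate has moderate size and can be checked in moderate time. By Theorem 12, the instance has no solution exactly when every listed candidate has a certificate. The complement of the problem is therefore in nondeterministic moderate time.

If $B$ is Horn and $d\le1$, then a candidate is defeated exactly when the largest closed set supporting $B$ and $\mathcal H$ refutes a positive example. By Lemma 13, this can be decided in deterministic moderate time. ∎

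**Large sets of examples.** When the signature is fixed, the canonical rules form a finite list that does not depend on the examples. This gives a tractable case without any straightness assumption.

**Corollary 15.** *For a fixed signature and fixed guarded Horn background knowledge, guarded consistency is decidable in polynomial time.*

*Proof.* Consider the finitely many sets $\mathcal H$ that contain at most one canonical rule with $d\le1$, for any closed $\Omega$. Let $\Omega_{\mathcal H}$ be the largest closed set supporting $B$ and $\mathcal H$. By Theorem 12 and Lemmas 8 and 10, a solution exists exactly when some $\Omega_{\mathcal H}$ refutes all negative examples and no positive one.

To test whether $\Omega_{\mathcal H}$ refutes $e$, give every block the list of types in $\Omega_{\mathcal H}$ that falsify the literals of $e$ over that block. There are linearly many blocks, and the lists are closed under intersection. The pruning procedure from the proof of Lemma 13 decides in polynomial time whether types can be chosen compatibly with restriction. Such a choice is the same as a refuting structure on the blocks. ∎

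**Background knowledge in the guarded fragment.** The co-3NEXPTIME upper bound also covers a background sentence $\varphi$ of the guarded fragment without equality and constants. Put $\varphi$ in negation normal form and introduce a symbol $X_\psi$ for every subformula $\psi$. Guarded rules can state that $X_\psi$ implies the one-step decomposition of $\psi$. Add the literal $\neg X_\varphi$ to every example, add $\neg X_\varphi$ as a negative example to enforce satisfiability, and exclude the new symbols from $\Sigma_b$ and $\Sigma_h$.

## 5 Undecidability for Unguarded Clauses and Invented Predicates

Theorem 14 permits any number of rules and any number of invented objects. It does use the fact that there are finitely many guarded bodies over a given signature. We now show that decidability is lost if either the guard or the fixed signature is given up.

**Theorem 16.** *The following problems are undecidable, even when $B$ consists of guarded Horn rules over symbols of arity at most 2.*

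1. *Is some single function-free Horn clause, not necessarily guarded, consistent with a given instance?*
2. *Given also a unary target symbol $\mathsf T\in\sigma$, is there a consistent finite set of guarded Horn rules that may use symbols outside $\sigma$, and whose heads use only $\mathsf T$ and such new symbols?*

*The second problem remains undecidable if the rules must be full and the new symbols unary.*

*Proof.* It is undecidable whether a context-free grammar in Chomsky normal form generates all of $\{0,1\}^+$ [2]. Let $A_0$ be the start symbol of such a grammar, and write $\mathcal L(A)$ for the language of a nonterminal $A$. We treat nonterminals as binary relation symbols.

For each production $A\Rightarrow A'A''$, let $B$ contain $A(x,y)\to\exists z\,(A'(x,z)\wedge A''(z,y))$. For each production $A\Rightarrow i$, let it contain $A(x,y)\to\mathsf E_i(x,y)$. For $i\in\{0,1\}$, add
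$$
\begin{gathered}
\mathsf{Root}(y)\to\exists x\,\mathsf E_i(x,y),\qquad\mathsf W(y)\to\exists x\,\mathsf E_i(x,y),\\
\mathsf E_i(x,y)\to\mathsf W(x),\qquad\mathsf T(x)\wedge\mathsf W(x)\to\mathsf{Goal}_1\wedge\mathsf{Goal}_2 .
\end{gathered}
$$
The positive examples are $\mathsf{Root}(c)\to\mathsf{Goal}_j$ for $j=1,2$. The negative example is $A_0(b,c)\wedge\mathsf{Root}(c)\to\mathsf T(b)$. We show that each problem has a solution exactly when $\mathcal L(A_0)\ne\{0,1\}^+$.

Suppose that a nonempty word $w=w_1\cdots w_k$ is not in $\mathcal L(A_0)$. For the first problem take the clause
$$\mathsf E_{w_1}(x_0,x_1)\wedge\dots\wedge\mathsf E_{w_k}(x_{k-1},x_k)\wedge\mathsf{Root}(x_k)\to\mathsf T(x_0).$$
For the second take the guarded program
$$\mathsf{Root}(x)\to\mathsf N_k(x),\qquad\mathsf E_{w_i}(x,y)\wedge\mathsf N_i(y)\to\mathsf N_{i-1}(x)\quad(i\in[k]),\qquad\mathsf N_0(x)\to\mathsf T(x).$$
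Together with $B$, each of them entails the positive examples.

For the negative example, consider the structure whose elements are all languages over $\{0,1\}$. Let $A(X,Y)$ hold if $\mathcal L(A)Y\subseteq X$, and let $\mathsf E_i(X,Y)$ hold if $iY\subseteq X$. Let $\mathsf{Root}$, $\mathsf N_i$ and $\mathsf T$ hold at $X$ if $X$ contains $\varepsilon$, $w_{i+1}\cdots w_k$ and $w$, respectively. Make $\mathsf W$ true everywhere and both goals true. This structure satisfies $B$ and both hypotheses. It falsifies the negative example with $b=\mathcal L(A_0)$ and $c=\{\varepsilon\}$.

Now suppose that $\mathcal L(A_0)=\{0,1\}^+$ and that $H$ solves either problem. No head of $H$ uses a symbol of $\sigma$ other than $\mathsf T$. For the second problem this holds by definition. For the first, suppose that the head symbol is not $\mathsf T$, and choose $j$ such that it is not $\mathsf{Goal}_j$ either. The one-element structure in which everything holds except $\mathsf T$ and $\mathsf{Goal}_j$ then satisfies $B\cup H$ and falsifies a positive example.

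Let $M$ be a model of $B\cup H$ that falsifies the negative example. Let $C$ be the tree with domain $\{0,1\}^*$ and atoms $\mathsf E_i(iu,u)$, $\mathsf{Root}(\varepsilon)$, and $\mathsf W(u)$ for $u\ne\varepsilon$.

For every nonempty word $w$, the grammar rules give a path in $M$ from $b$ to $c$ that spells $w$. Map the suffixes of $w$ along this path. The rules for $\mathsf{Root}$ and $\mathsf W$ extend this map to a homomorphism $f_w\colon C\to M$ with $f_w(w)=b$.

Let $C'$ be the chase of $C$ with $H$, that is, the result of applying $H$ exhaustively with fresh existential witnesses. Since $M\models H$, every $f_w$ extends along each chase step. So no rule with head $\bot$ is ever applied. Since $\mathsf T(b)$ is false in $M$, the atom $\mathsf T(w)$ is false in $C'$ for every nonempty $w$.

The chase adds only atoms over $\mathsf T$ and new symbols. Hence $C'$ satisfies $B\cup H$ with both goals false. Interpreting $c$ as $\varepsilon$ falsifies the positive examples, a contradiction. ∎

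## 6 Conclusion & Outlook

Requiring the background knowledge to be guarded is enough to make the consistency problem for guarded existential rules decidable, with no bound on the size of the hypothesis. We have determined its complexity for Horn and for disjunctive background knowledge. In the disjunctive case the decision problem is elementary although the smallest solutions need not be. Decidability does not extend to unguarded clauses, or to target definitions with invented predicates.

Several questions remain open. Our lower bounds need arity 8, so the exact complexity for binary signatures is not settled. Our heads are analysed one guarded set at a time, which does not cover frontier-guarded background knowledge or examples that conclude with arbitrary conjunctive queries. Finally, Theorem 16 uses existential quantifiers in the background knowledge, and we have not determined the effect of predicate invention when the background rules are full.

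## A Full Proofs for Section 3

*Proof of Lemma 4.* We may assume that the machine starts in state $q_0$ on cell 0, never moves to the left of that cell, and halts in accepting states. Let $w=w_0\cdots w_{k-1}$, and let $\square$ be the blank symbol. Below, $\gamma$ ranges over tape symbols and $\delta$ over transitions. Transition $\delta$ writes $\gamma_\delta$, enters state $q_\delta$ and moves one cell left or right. All symbols in $\Sigma_\Pi$ are unary.

The first row is written by the following rules, for $i<k$:
$$
\begin{gathered}
\mathsf O(z)\to\mathsf{State}_{q_0}(z)\wedge\mathsf I_0(z),\qquad\mathsf I_i(z)\to\mathsf{Sym}_{w_i}(z),\\
\mathsf I_i(z)\wedge\mathsf{Next}_0(z,z')\to\mathsf I_{i+1}(z'),\qquad\mathsf I_k(z)\to\mathsf{End}(z),\qquad\mathsf{End}(z)\to\mathsf{Sym}_\square(z).
\end{gathered}
$$
For every non-accepting state $q$, the *choice rule*
$$\mathsf{State}_q(z)\wedge\mathsf{Sym}_\gamma(z)\to\bigvee_{\delta}\mathsf{Do}_\delta(z)$$
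ranges over the transitions applicable to $q$ and $\gamma$. A chosen transition sends a signal along the written part of its row:
$$
\begin{gathered}
\mathsf{Do}_\delta(z)\wedge\mathsf{Next}_0(z,z')\to\mathsf{Right}(z'),\\
\mathsf{Right}(z)\wedge\mathsf{Sym}_\gamma(z)\wedge\mathsf{Next}_0(z,z')\to\mathsf{Right}(z').
\end{gathered}
$$
We add the same two rules for $\mathsf{Left}$, with $\mathsf{Next}_0(z',z)$ in place of $\mathsf{Next}_0(z,z')$. The next row is written by
$$
\begin{aligned}
X(z)\wedge\mathsf{Sym}_\gamma(z)\wedge\mathsf{Next}_1(z,z')&\to\mathsf{Sym}_\gamma(z')\qquad(X\in\{\mathsf{Left},\mathsf{Right}\}),\\
\mathsf{Right}(z)\wedge\mathsf{End}(z)\wedge\mathsf{Next}_1(z,z')&\to\mathsf{Grow}(z'),\\
\mathsf{Grow}(z)\wedge\mathsf{Next}_0(z,z')&\to\mathsf{End}(z'),\\
\mathsf{Do}_\delta(z)\wedge\mathsf{Next}_1(z,z')&\to\mathsf{Sym}_{\gamma_\delta}(z')\wedge\mathsf{Move}_\delta(z'),\\
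\mathsf{Move}_\delta(z)\wedge\mathsf{Next}_0(z,z')&\to\mathsf{State}_{q_\delta}(z').
\end{aligned}
$$
In the last rule the edge is reversed if $\delta$ moves left.

Finally, add $\mathsf V(y)$ to the body of each rule above, for every variable $y$ of the rule. Add also the rules $\mathsf O(z)\to\mathsf V(z)$ and $\mathsf V(z)\wedge\mathsf{Next}_j(z,z')\to\mathsf V(z')$. The resulting set $\Pi$ is full and guarded, and it is Horn if the machine is deterministic.

For (1), a colouring of the reachable part extends to the whole structure by making all symbols of $\Sigma_\Pi$ false elsewhere. The converse holds because inclusion is a homomorphism.

For (2), note that $\mathsf V$ must hold everywhere on $\mathbb T_L$. Given an accepting run, apply the rules using the choices of that run. Row $y$ then describes its $y$-th configuration, with symbols exactly in columns $0,\dots,k+y$. The signals in that row stop in columns $-1$ and $k+y+1$, and nothing is written after the accepting row. Since $L\ge k+T+3$, these rows and columns are distinct on the torus. The derived atoms therefore satisfy $\Pi$.

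Conversely, in any expansion satisfying $\Pi$, row 0 contains the description of the initial configuration. If row $y$ contains the description of a non-accepting configuration, then the choice rule supplies an applicable transition. The other rules force row $y+1$ to contain the description of the resulting configuration. As every run has at most $T$ steps, this process reaches an accepting configuration. ∎

## B Full Proofs for Section 4

*Proof of Lemma 8.* Let $M\models\mathcal T$ falsify $e$, and let $\Omega$ consist of the types of all tuples of length at most $2a$ in $M$. This set is closed. Pulling $M$ back along the interpretation of the constants shows that $\Omega$ refutes $e$.

Let $t=(\tau,h)$ be a trigger of a rule, where $\tau$ is the type of $\bar c$. Then $x\mapsto c_{h(x)}$ matches the body in $M$. Some head $K$ of the rule is therefore satisfied, by an assignment $f$ to its existential variables. Label each member $F$ of its carrier by the type of the tuple $\bar c\,f(F)$, with $F$ listed in order. This is a $t$-labelling, so $\Omega$ supports the rule.

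For the converse, let $\Omega$ support the pattern rules and refute $e$. We build an increasing sequence of finite structures, each with a family of *blocks* that is closed under subsets. We maintain two invariants: the arguments of every atom form a block, and every block has its type in $\Omega$.

Start with a structure witnessing that $\Omega$ refutes $e$, together with the blocks of $e$. Delete all atoms whose arguments do not form a block. This changes neither the truth value of $e$ nor the type of any block.

Consider a match of a body $\beta$ in the current structure. By guardedness, its image $Y$ is a block. Listing $Y$ without repetitions turns the match into a trigger $t=(\tau,h)$. Some pattern $[K,\Delta]$ of the rule has a $t$-labelling $g$. Add a fresh element for each existential variable of $K$. For every $F\in\Delta$, place the atoms of $g(F)$ on $Y\cup F$, and declare all subsets of $Y\cup F$ to be blocks.

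Every $g(F)$ induces $\tau$ on $Y$, so no atom is added on old elements. Moreover, an atom of $g(F')$ that lies on $Y\cup F$ lies on $Y\cup(F\cap F')$. On that set, $g(F')$ and $g(F)$ both agree with $g(F\cap F')$. The type of $Y\cup F$ in the new structure is thus exactly $g(F)$, and both invariants are preserved. Since $h(\mathrm{at}(F))\subseteq g(F)$ for all $F$, the head $K$ is now satisfied for this match.

Treat all matches in a fair order and take the union of the sequence. The union satisfies $\mathcal T$. It still falsifies $e$, because no atom was ever added on old elements. If its domain is empty, add one isolated element, which creates no new match of a guarded body. ∎

*Proof of Lemma 13.* Let $\Omega^{(0)}$ be the set of all types. A type $\tau\in\Omega^{(j)}$ is kept in $\Omega^{(j+1)}$ if the following holds for every subtype $\tau'$ of $\tau$. Whenever $t=(\tau',h)$ is a trigger of a rule in $\mathcal T$, that rule has a pattern, and the pattern has a $t$-labelling in $\Omega^{(j)}$.

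By induction, each $\Omega^{(j)}$ is closed and contains every closed set that supports $\mathcal T$. The sequence stabilises after at most as many rounds as there are types. Its limit supports $\mathcal T$ and is therefore the required set.

We claim that each $\Omega^{(j)}$ is closed under intersections of types with the same domain. This is clear for $j=0$. Let $\tau_1,\tau_2\in\Omega^{(j+1)}$ have the same domain. A subtype of $\tau_1\cap\tau_2$ has the form $\tau_1'\cap\tau_2'$ for the corresponding subtypes of $\tau_1$ and $\tau_2$. If $(\tau_1'\cap\tau_2',h)$ is a trigger of a rule, then so are $(\tau_1',h)$ and $(\tau_2',h)$. The unique pattern of that rule has labellings $g_1$ and $g_2$ for these two triggers. By the induction hypothesis, $p\mapsto g_1(p)\cap g_2(p)$ is a labelling for $(\tau_1'\cap\tau_2',h)$ in $\Omega^{(j)}$. This proves the claim.

It remains to decide whether a pattern $P$ has a $t$-labelling, for $t=(\tau,h)$, in a closed set $\Omega$ that is also closed under intersection. Give every $p\in P^k$ the list
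$$W(p)=\{\pi\in\Omega_t^k: h(\mathrm{at}(p))\subseteq\pi\}.$$
Repeat the following two operations, for all $p$ and $I$, until nothing changes.

- Remove from $W(p)$ all $\pi$ with $\pi|_I\notin W(p|_I)$.
- Remove from $W(p|_I)$ all types that are not of the form $\pi|_I$ with $\pi\in W(p)$.

Neither operation removes a value used by a labelling. So if some list becomes empty, no labelling exists. Restriction commutes with intersection, so both operations keep every list closed under intersection.

Suppose that all final lists are nonempty. Restriction then maps $W(p)$ onto $W(p|_I)$. Hence $g(p)=\bigcap W(p)$ belongs to $W(p)$ and satisfies $g(p)|_I=g(p|_I)$, so $g$ is a $t$-labelling.

Every productive operation shortens a list, so the test takes polynomial time. The numbers of subtypes and of triggers are polynomial in the number of types, and so the whole elimination takes polynomial time as well. ∎
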